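# Supervised clustering and feature selection over a graph with nearly half of its edges wrong

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Error bounds for supervised clustering over a graph usually charge for every edge joining two unequal coefficients, and so show no gain when a fixed fraction of the edges is wrong. This article proves that a majority of correct edges at each node is enough, however the others are placed. Consider a graph with neighbourhoods of size at least $d$, and a random design whose inverse covariance is approximately known. If $s$ of the $p$ coefficients are nonzero, with sizes and gaps of order $\gamma$, a polynomial-time algorithm reconstructs the oracle least squares estimator from $O\{d^{-1}(s+\sigma^2/\gamma^2)\log p\}$ observations. This is $d$ times smaller than the usual requirement for feature selection, and can be far below $s$. The required signal strength is optimal even among graphs with no wrong edge, and the gain disappears when exactly half of a neighbourhood may be wrong. A second algorithm, for regular graphs and a smaller fraction of wrong edges, allows an unknown covariance and an unknown set of unreliable nodes. If a majority is weakened to a plurality, the gain in squared error survives statistically, but under the noisy 3-XOR hypothesis no efficient method attains it.

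*Some key words:* Computational lower bound; High-dimensional data; Misspecified network; Oracle estimator; Robustness.

## 1. INTRODUCTION

Shen, Huang & Pan (2012) proposed estimating groups of equal regression coefficients, including the group of zeros, with the help of a graph whose edges suggest possible equalities. They stressed that the graph may be incorrect, and named its effect on supervised clustering as a largely open question. The concern is practical: a network obtained by thresholding correlations, as in their application, can be expected to have some false edges at almost every node. How wrong can a graph be and still reduce the amount of data needed?

Existing theory says little about this regime. Shen et al. (2012) showed that a nonconvex constrained criterion reconstructs the oracle estimator, and noted that their condition needs the number $s$ of informative predictors to be small relative to the sample size $n$. Related results are due to Zhu et al. (2013) and, without a prior graph, to Ke et al. (2015) and Wang et al. (2024). The polynomial-time guarantees for general graphs measure complexity by the number of wrong edges, possibly weighted by effective resistance. See Fan & Guan (2018) for denoising, Xu et al. (2020) and Xu & Fan (2021) for regression, and Yu et al. (2022) for partition recovery. Sharpening such bounds cannot answer our question, because a fixed fraction of the edges is enough to isolate a fixed fraction of the nodes. Many false edges have been allowed when the graph comes from a specified random model (Nandy & Sen, 2023; Laha et al., 2026). Here the graph is arbitrary, and may be chosen with knowledge of the coefficients.

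Our main result, Theorem 1, shows that what matters is whether the correct edges outnumber the wrong ones at each node. If they do so by a fixed margin, a coefficient with $d$ neighbours can be estimated with error of order $\sigma\{\log p/(nd)\}^{1/2}$. This is the uniform error of an oracle that averages over the correct neighbours only. Moreover, such a coefficient counts as only $1/d$ of an informative predictor in the sample size requirement. The number of groups is unrestricted. Theorem 2 shows that the resulting signal strength is optimal and that one half is the exact threshold.

Robust averaging within a neighbourhood cannot achieve this. With an orthogonal design, the local median has bias of order $\sigma n^{-1/2}$ however large $d$ is. By a result of Kotekal & Gao (2024), even the best estimator based on the $d$ local least squares coefficients has worst-case error of order $\sigma(n\log d)^{-1/2}$. Our method exploits the fact that the wrong neighbours are being estimated too. Once all coefficients are known to within $r$, the influence of a wrong neighbour can be capped at $r$, and a majority then suffices to improve every estimate by a fixed factor.

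Theorems 3 and 4 examine the assumptions. The first removes the need for a majority at every node, and for knowledge of the covariance, at the price of a smaller tolerated fraction of wrong edges. The second concerns graphs in which most edges are wrong.

Several ingredients are borrowed. Using earlier estimates to decide which neighbours to pool is the idea of adaptive weights smoothing (Polzehl & Spokoiny, 2000); see also the iterated medians of Arias-Castro & Donoho (2009). We use the one-step correction of Zhang & Zhang (2014), and trimming as in fault-tolerant agreement (Dolev et al., 1986). To our knowledge, the truncated vote in Lemma 1, which reaches the threshold of one half, is new.

## 2. PROPOSED METHOD

### 2.1. Model and conditions

We observe independent and identically distributed pairs $(Y_i,x_i)$ with

$$Y_i=x_i^\top\beta^0+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2)\qquad(i=1,\dots,n),\tag{1}$$

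where $x_i\in\mathbb R^p$ is independent of $\epsilon_i$, $p\ge2$ and $\Sigma=E(x_ix_i^\top)$. A fixed undirected graph on $\{1,\dots,p\}$ has edge set $\mathcal E$. An edge $(j,k)$ is *correct* if $\beta^0_j=\beta^0_k$, and *wrong* otherwise.

The true grouping consists of $\mathcal G_0=\{j:\beta_j^0=0\}$ and the connected components formed by the remaining nodes and the correct edges. The oracle estimator $\hat\beta^{\rm ols}$ is the least squares estimator among vectors that vanish on $\mathcal G_0$ and are constant on every other group, with ties broken by minimum norm. Let $s=p-|\mathcal G_0|$. Let $\gamma_{\min}$ be the smallest nonzero value among the $|\beta_j^0|$ and the differences $|\beta_j^0-\beta_k^0|$ for $(j,k)\in\mathcal E$.

Each node is given a set $N_j$, consisting of $j$ and some of its neighbours, and a number $d_j\ge1$, such that

$$|N_j|\ge d_j,\qquad d_k\ge d_j\quad(k\in N_j).\tag{2}$$

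If the minimum degree is at least $d-1$, we may use all neighbours and $d_j=d$. For an irregular graph, let $d_j-1$ be the largest minimum degree of a subgraph containing $j$, and use the neighbours $k$ with $d_k\ge d_j$. Both choices satisfy (2). Define the effective sparsity

$$s_*=\sum_{j:\beta_j^0\ne0}d_j^{-1}.$$

*Condition 1 (Majority).* For some margin $\delta\in(0,1/2]$ and tolerance $a\ge0$, and for every $j$, at least $(1/2+\delta)|N_j|$ members $k$ of $N_j$ satisfy $|\beta^0_k-\beta^0_j|\le a\,d_j^{-1/2}$.

With $a=0$, this is a quantitative version of the strong communities of Radicchi et al. (2004). A positive $a$ allows approximate groups, as in Example 3 of Shen et al. (2012). The coefficients of the other neighbours are unrestricted.

*Condition 2 (Design).* For every $u$, the sub-Gaussian norm of $u^\top x_i$ is at most $\kappa\|u\|$. A matrix $\Omega$ is available with operator norm at most $\kappa$ and

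$$\max_k\sum_l|(\Omega\Sigma-I)_{kl}|\,(d_k/d_l)^{1/2}\le\delta/4.\tag{3}$$

The choice $\Omega=\Sigma^{-1}$ satisfies (3). An estimate from independent unlabelled data may also be used, and (3) asks only for constant accuracy.

### 2.2. Truncated voting

Suppose that each coefficient has been located in an interval $I_j=[c_j-r_j,c_j+r_j]$. For $v\in\mathbb R^p$, define the vote at node $j$ by

$$V_j(v)=\frac1{|N_j|}\sum_{k\in N_j}\psi_{jk}(v),\qquad
\psi_{jk}(v)=\begin{cases}v_k-c_k,&|c_k-c_j|\le\delta r_j/2,\\ r_j\,{\rm sign}(c_k-c_j),&\text{otherwise}.\end{cases}\tag{4}$$

The vote is an affine function of $v$, so noise in $v$ averages out. At $v=\beta^0$ every term is bounded by $r_j$, so a minority has limited influence.

**LEMMA 1.** *Suppose that $\beta^0_k\in I_k$ and $r_k\le r_j$ for all $k\in N_j$, and that at least $(1/2+\delta)|N_j|$ of these nodes satisfy $|\beta^0_k-\beta^0_j|\le\delta r_j/4$. Then*

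$$\begin{aligned}\beta_j^0\le c_j-(1-\delta/4)r_j\ &\Longrightarrow\ V_j(\beta^0)\le-\delta r_j,\\ \beta_j^0\ge c_j+(1-\delta/4)r_j\ &\Longrightarrow\ V_j(\beta^0)\ge\delta r_j.\end{aligned}$$

An estimate of the vote with error below $\delta r_j$ therefore always allows one end of $I_j$ to be discarded.

### 2.3. Algorithm 1: shrinking intervals

Specify bounds $R_0\ge\max_jd_j^{1/2}|\beta_j^0|$ and $\bar s\ge\max(1,s_*)$, and a target $\rho\in(0,R_0)$. Put $R_t=(1-\delta/8)^tR_0$, and let $T$ be the first index with $R_T\le\rho$. Set aside disjoint batches of observations, of sizes

$$n_t=\lceil C_0\delta^{-2}(\bar s+\sigma^2/R_t^2)\log(pT)\rceil\qquad(t=0,\dots,T-1).\tag{5}$$

*Step 1.* Set $t=0$, $c_j=0$ and $r_j=R_0d_j^{-1/2}$.

*Step 2.* Let $b_j$ be the point of $I_j$ nearest to zero. From batch $t$, compute
$$v=b+n_t^{-1}\,\Omega\sum_i x_i(Y_i-x_i^\top b).$$

*Step 3.* Simultaneously for all $j$, increase $c_j$ by $\delta r_j/8$ if $V_j(v)\ge0$, and otherwise decrease it by that amount. Multiply every $r_j$ by $1-\delta/8$ and increase $t$ by one. If $t<T$, return to Step 2.

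*Step 4.* Let $\tilde\beta_j$ be the point of $I_j$ nearest to zero. Estimate $\mathcal G_0$ by $\{j:\tilde\beta_j=0\}$. Among the other nodes, retain the edges whose two intervals intersect, and take the connected components as groups. Let $\hat\beta$ be the least squares fit of this grouping to all $n$ observations.

Apart from the final fit, the algorithm uses $O\{np+T(p^2+|\mathcal E|)\}$ arithmetic operations.

### 2.4. Algorithm 2: unreliable nodes and unknown covariance

In this subsection the graph is regular of degree $d-1$, and $N_j$ consists of $j$ and all its neighbours. For $\eta\in(0,1/8]$, let $B$ be the unknown set of nodes incident to more than $\eta d$ wrong edges.

Given $b\in\mathbb R^p$, order the members $k$ of $N_j$ by $b_k$, and delete $\lfloor d/4\rfloor$ from each end. Let $W=W(b)$ be the matrix whose $j$th row averages over the remaining members.

**LEMMA 2.** *For every $b$,*
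$$\sum_{j\notin B}\{\beta_j^0-(W\beta^0)_j\}^2\le16\eta\|b-\beta^0\|^2.$$

Thus $\beta^0$ is close to $W\beta^0+z$ for some $z$ supported on $B$. Specify $R_0\ge\|\beta^0\|$, $\Phi\ge\max(1,s/d+|B|)$ and $\rho\in(0,R_0)$. Put $R_t=2^{-t}R_0$, let $T$ be the first index with $R_T\le\rho$, and set

$$n_t=\lceil C_0\Phi(1+\sigma^2/R_t^2)\log(pT)\rceil,\qquad\lambda_t=C_1(\sigma+R_t)\{\log(pT)/n_t\}^{1/2}.$$

Start from $b=0$. For $t=0,\dots,T-1$, take a new batch $(X,Y)$ of size $n_t$, form $W=W(b)$, and solve the convex problem

$$\min_{u,z}\ n_t^{-1}\|Y-X(Wu+z)\|^2+\|u-Wu-z\|^2+\lambda_t\big(d^{-1/2}\|u\|_1+\|z\|_1\big).\tag{6}$$

Replace $b$ by a minimizing $u$. The output is the final $b$.

## 3. EXAMPLES

The examples are analytic. In both, $x_i\sim N(0,I)$ and $N_j$ contains all neighbours of $j$.

*Example 1.* Let the nodes be the $p=q^5$ points of $\{1,\dots,q\}^5$, with $q$ even. Join two nodes if they differ in exactly one coordinate, so that $d=5q-4$. If $\beta^0$ is any function of two of the coordinates, Condition 1 holds with $a=0$ and $\delta=1/10$, although two-fifths of the edges may be wrong. The graph is edge-transitive, so all edges have the same effective resistance.

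In particular, let $\beta^0_j=\gamma$ if the first coordinate of $j$ is at most $q/2$, and $\beta_j^0=2\gamma$ otherwise. There are $pq/4$ wrong edges. Theorem 2 of Shen et al. (2012) prescribes least squares subject to

$$\sum_j\min(|\beta_j|/\tau,1)\le p,\qquad\sum_{(j,k)\in\mathcal E}\min(|\beta_j-\beta_k|/\tau,1)\le pq/4.\tag{7}$$

**PROPOSITION 1.** *Let $q\to\infty$, $n\ge3$ and $\tau>0$. If $n\le p/20$ or $n\gamma^2\le\sigma^2/10$, then with probability tending to one $\hat\beta^{\rm ols}$ is not a global minimizer subject to (7).*

In contrast, by Corollary 1 below, Algorithm 1 returns $\hat\beta^{\rm ols}$ when $n$ is of order $(p^{4/5}+p^{-1/5}\sigma^2/\gamma^2)\log p$. The proof of Proposition 1 exhibits a subspace of dimension greater than $p/20$ whose vectors all have at most $pq/4$ wrong edges. Hence no guarantee stated in terms of the numbers of nonzero coefficients and wrong edges can give this improvement.

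*Example 2.* Let $p=\lfloor N^{5/4}\rfloor$, and let $z$ be uniform on $\{-1,1\}^N$. Give each node $j$ an independent, uniformly distributed ordered triple $(j_1,j_2,j_3)$ of distinct elements of $\{1,\dots,N\}$. Join two nodes if their triples agree in some position, and put

$$\beta_j^0=\pi_j+p^{-1}(z_{j_1}+2z_{j_2}+4z_{j_3}),\qquad\pi_j=z_{j_1}z_{j_2}z_{j_3}.\tag{8}$$

For large $p$, the eight sign patterns give eight distinct coefficients. Condition on a nearly balanced $z$ and on the triple of $j$, and fix a pattern agreeing with that of $j$ in $i$ positions. Another node is a neighbour of $j$ with this pattern with probability $\{i/4+o(1)\}/N$.

Chernoff's inequality and a union bound now give the following, simultaneously for all $j$, with probability tending to one. The set $N_j$ has $\{3+o(1)\}p^{1/5}$ members. A fraction $1/4+o(1)$ of them share the coefficient of $j$, and a fraction at most $1/6+o(1)$ share any other value. So about three-quarters of the edges are wrong, yet every node belongs to the largest group in its neighbourhood.

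## 4. THEORY

We first give the main result.

**THEOREM 1 (A majority suffices).** *Assume (1), (2) and Conditions 1 and 2. There are constants $C_0$ and $C$, depending only on $\kappa$, such that if*

$$n\ge\frac C{\delta^3}\Big\{\bar s\log\Big(\frac{eR_0}\rho\Big)+\frac{\sigma^2}{\rho^2}\Big\}\log(pT),\tag{9}$$

*then Algorithm 1 has the following properties with probability at least $1-1/p$.*

(A) *For every $j$, $|\tilde\beta_j-\beta_j^0|\le d_j^{-1/2}\max(2\rho,\,8a/\delta)$.*

(B) *If $a=0$, then $\tilde\beta$ vanishes on $\mathcal G_0$ and $\|\tilde\beta-\beta^0\|^2\le4s_*\rho^2$.*

(C) *Suppose that $a=0$, that $|\beta^0_j|>2\rho d_j^{-1/2}$ for $j\notin\mathcal G_0$, and that $|\beta_j^0-\beta_k^0|>2\rho(d_j^{-1/2}+d_k^{-1/2})$ on every wrong edge. Then the estimated grouping is the true one, and $\hat\beta=\hat\beta^{\rm ols}$.*

The algorithm does not need to know $a$, and $T\le8\delta^{-1}\log(eR_0/\rho)$. For fixed $\delta$, once $n$ covers the first term of (9), we may take $\rho$ of order $\sigma\{\log(pT)/n\}^{1/2}$. Part (B) is then the usual rate for sparse regression with $s$ replaced by $s_*$.

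**COROLLARY 1.** *In Theorem 1, let $d_j=d$, $a=0$ and $s\ge1$. Suppose that $\gamma_{\min}\ge\gamma$ and $\max_j|\beta_j^0|\le\Gamma$. With $R_0=\Gamma d^{1/2}$, $\rho=\gamma d^{1/2}/5$ and $\bar s=2s/d$, we have ${\rm pr}(\hat\beta\ne\hat\beta^{\rm ols})\le1/p$ whenever*

$$n\ge\frac{C'}{\delta^3d}\Big\{s\log\Big(\frac{e\Gamma}\gamma\Big)+\frac{\sigma^2}{\gamma^2}\Big\}\log(pT),\tag{10}$$

*where $C'$ depends only on $\kappa$.*

The number of wrong edges does not enter (10). For $d=1$ and bounded $\Gamma/\gamma$, it is the familiar requirement for feature selection without a graph. The next theorem shows that the factor $d$ cannot be improved, and that it is lost at $\delta=0$.

**THEOREM 2 (Sharpness).** *Let $x_i\sim N(0,I)$, and let the graph consist of $p/d\ge32$ disjoint cliques of even size $d$. Let $s$ be a multiple of $d$ with $16\le s\le p/2$. Consider vectors $\beta^0\in\{0,\gamma\}^p$ with $s$ nonzero entries, and put $L=\log(1+s\gamma^2/\sigma^2)$.*

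(A) *A procedure that identifies $\mathcal G_0$ with probability at least $1/2$ whenever no edge is wrong must have*
$$n\ge\max\Big[\frac{\sigma^2\log\{p/(2d)\}}{4d\gamma^2},\ \frac{s\log(p/s)}{2dL}\Big].$$

(B) *A procedure that does so whenever every node agrees with at least half of its clique, itself included, must have*
$$n\ge\max\Big(\frac{\sigma^2\log s}{8\gamma^2},\ \frac{s\log2}{2L}\Big).$$

Suppose that $\delta$ and $\Gamma/\gamma$ are fixed, and that $s\le p^{1-c}$ for some $c>0$. Then, in the minimax sense over graphs of a given degree, the noise term in (10) is optimal up to a constant, and the sparsity term is optimal up to the logarithm $L$. Neither bound in (B) involves $d$.

The next result makes no assumption about how well the graph fits the coefficients.

**THEOREM 3 (Unreliable nodes).** *In the setting of § 2.4, let $x_i\sim N(0,\Sigma)$, where $\Sigma$ is unknown with eigenvalues in $[1/\kappa,\kappa]$. There are positive constants $\eta$, $C_0$, $C_1$ and $C$, depending only on $\kappa$, such that the following holds for every $\beta^0$. If*

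$$n\ge C\,\Phi\,\{\log(eR_0/\rho)+\sigma^2/\rho^2\}\log(pT),$$

*then the output of Algorithm 2 satisfies $\|b-\beta^0\|\le\rho$ with probability at least $1-1/p$.*

The squared error is thus of order $\sigma^2(1+s/d+|B|)\log(pT)/n$. Up to $\eta d$ wrong edges at a node are free, and a node with more costs as much as one ordinary informative predictor. If there are $s_2$ wrong edges, then $|B|\le2s_2/(\eta d)$. So $s/d+|B|$ is always $O\{(s+s_2)/d\}$, whereas the bounds of Xu et al. (2020) and Xu & Fan (2021) are proportional to $s_2$, up to logarithms.

Finally, say that node $j$ has a *plurality with margin $\delta$* if the fraction of $N_j$ with coefficient $\beta_j^0$ exceeds the fraction with any other given value by at least $\delta$. We use the following hypothesis only in Theorem 4(B).

*Hypothesis 1 (Noisy 3-XOR).* Given the triples of Example 2, no randomized polynomial-time test distinguishes, with both error probabilities tending to zero, between independent uniform signs $y_1,\dots,y_p$ and the parities $\pi_1,\dots,\pi_p$ flipped independently with probability $1/10$.

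Hypotheses of this kind go back to Alekhnovich (2003). Hardness is conjectured up to about $N^{3/2}$ equations, and is supported by sum-of-squares lower bounds (Schoenebeck, 2008; Barak & Moitra, 2016). We allow exact real arithmetic and Gaussian sampling.

**THEOREM 4 (Plurality).** *Let $x_i\sim N(0,I)$ and $|N_j|\ge d$ for all $j$.*

(A) *Consider vectors with at most $s$ nonzero entries that have a plurality with margin $\delta$ at all but at most $m$ nodes. Put $\Psi=1+m+\delta^{-2}(s/d)\log p$. For a universal constant $C$, if $n\ge C\Psi\log p$, then exhaustive search gives an estimator with*
$$\|\hat\beta-\beta^0\|^2\le C\sigma^2\Psi\log(p)/n$$
*with probability at least $1-1/p$, for every such $\beta^0$.*

(B) *Let $n=p$, $d=\lfloor p^{1/5}\rfloor$ and $\sigma=3p^{1/2}\log p$. Consider all graphs and vectors with $\max_j|\beta_j^0|\le2$ and a plurality with margin $1/13$ at every node. Under Hypothesis 1, no randomized polynomial-time estimator achieves $\|\hat\beta-\beta^0\|^2\le p/10$ with probability tending to one uniformly over this class.*

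In the setting of (B), part (A) gives squared error $O(p^{4/5}\log^4p)$. With a majority in place of a plurality, Algorithm 1 gives $O(p^{4/5}\log^3p)$ in polynomial time.

Some questions remain open. We do not know whether the conclusion of Theorem 3 is attainable efficiently for every $\eta<1/2$, or whether the factor $\log(eR_0/\rho)$ due to sample splitting can be removed. We also do not know where the hardness in Theorem 4(B) ends as the fraction of correct neighbours rises from $1/4$ to $1/2$.

## APPENDIX

*Proof of Lemma 1.* Write $r=r_j$. Every term satisfies $|\psi_{jk}(\beta^0)|\le r$. Suppose that $\beta_j^0\le c_j-(1-\delta/4)r$, and let $k\in N_j$ satisfy $|\beta^0_k-\beta^0_j|\le\delta r/4$. Then

$$\beta_k^0\le c_j-(1-\delta/2)r,\qquad c_k\le\beta_k^0+r\le c_j+\delta r/2.$$

If $c_k<c_j-\delta r/2$, then $\psi_{jk}(\beta^0)=-r$. Otherwise $\psi_{jk}(\beta^0)=\beta^0_k-c_k\le-(1-\delta)r$. Therefore

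$$V_j(\beta^0)\le\{-(1/2+\delta)(1-\delta)+(1/2-\delta)\}r=(-3\delta/2+\delta^2)r\le-\delta r.$$

The other implication follows by reversing signs. □

*Proof of Theorem 1.* We have $T\le8\delta^{-1}\log(eR_0/\rho)$ and $\sum_{t<T}R_t^{-2}\le8/(\delta\rho^2)$. Hence (9) provides enough observations for the batches in (5).

Fix a round $t$ with $a\le\delta R_t/4$, and condition on the earlier batches. Suppose that $\beta_j^0\in I_j$ for all $j$, where $r_j=R_td_j^{-1/2}$. We show that this remains true after the round, except with probability $2p(pT)^{-3}$.

Put $h=\beta^0-b$. If $\beta_j^0=0$, then $0\in I_j$ and $h_j=0$. In all cases $|h_j|\le2r_j$. Thus $\|h\|^2\le4R_t^2s_*$.

Fix $j$. Let $w_k=1/|N_j|$ if $k\in N_j$ and $|c_k-c_j|\le\delta r_j/2$, and let $w_k=0$ otherwise. The vectors $w$ and $h$ are fixed by the conditioning, and $\|w\|_1\le1$, $\|w\|^2\le1/d_j$. By (4),

$$V_j(v)-V_j(\beta^0)=w^\top(v-\beta^0)=w^\top(\Omega\Sigma-I)h+n_t^{-1}\sum_i(Z_i-EZ_i),\tag{A1}$$

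where $Z_i=(w^\top\Omega x_i)(x_i^\top h+\epsilon_i)$.

By (3), the $k$th entry of $(\Omega\Sigma-I)h$ is at most $\delta r_k/2$ in absolute value. By (2), $r_k\le r_j$ on $N_j$. So the first term on the right of (A1) is at most $\delta r_j/2$ in absolute value.

Each $Z_i$ is a product of two sub-Gaussian variables. Hence $Z_i-EZ_i$ has subexponential norm at most

$$C_\kappa\|w\|(\|h\|+\sigma)\le K:=C_\kappa'\,r_j(\bar s+\sigma^2/R_t^2)^{1/2},$$

where we may take $C_\kappa'\ge1$. Bernstein's inequality states that the mean of $n_t$ independent centred variables with subexponential norm at most $K$ has absolute value at least $x\in(0,K]$ with probability at most $2\exp(-cn_tx^2/K^2)$ (Vershynin, 2018, §§ 2.7–2.8). Take $x=\delta r_j/2$. For large $C_0$, (5) makes this probability at most $2(pT)^{-3}$.

Thus, except with probability $2p(pT)^{-3}$, we have $|V_j(v)-V_j(\beta^0)|<\delta r_j$ for all $j$. Lemma 1 applies because $ad_j^{-1/2}\le\delta r_j/4$. If $V_j(v)\ge0$, then $V_j(\beta^0)>-\delta r_j$, and so

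$$\beta_j^0\in[c_j-(1-\delta/4)r_j,\ c_j+r_j].$$

This is exactly the updated interval. The case $V_j(v)<0$ is symmetric.

Let $t^*$ be the first index for which $t=T$ or $R_t<4a/\delta$. The initial intervals contain the coefficients. By induction, so do the intervals at time $t^*$, except with probability $2(pT)^{-2}\le1/p$. Every update replaces an interval by a subinterval, whatever the data. Hence $\tilde\beta_j$ also lies in the interval at time $t^*$, whose length is $2R_{t^*}d_j^{-1/2}$. This proves (A).

If $a=0$, then $t^*=T$ and the final intervals contain the coefficients, which gives (B). Under the conditions of (C), a final interval contains zero exactly when its coefficient is zero. Likewise, the intervals at the ends of an edge intersect exactly when the edge is correct. Step 4 therefore returns the true grouping and its least squares fit. □

*Proof of Corollary 1.* Condition 1 at a nonzero node gives $s>d/2$, so $\bar s\ge\max(1,s_*)$. Since $4\rho d^{-1/2}<\gamma$, the conditions of Theorem 1(C) hold. Since $\log(5e\Gamma/\gamma)\le3\log(e\Gamma/\gamma)$, (10) implies (9) for large $C'$. □

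*Proof of Theorem 2.* We use Fano's inequality, as in Wainwright (2009). Identifying one of $M\ge16$ equally likely vectors with probability at least $1/2$ requires mutual information at least $(\log M)/2-\log2\ge(\log M)/4$. The mutual information is at most the largest Kullback–Leibler divergence, $n\max\|\beta-\beta'\|^2/(2\sigma^2)$. It is also at most $nL/2$, because $EY_i^2=\sigma^2+s\gamma^2$ and the normal law maximizes entropy for a given second moment.

For (A), put $q=p/d$ and $k=s/d$. First fix $k-1$ nonzero cliques and vary the last. Then $M\ge q/2$ and the squared distances are $2d\gamma^2$, which gives the first bound. Next vary all $k$ cliques. Then $M=\binom qk\ge\max\{q,(p/s)^k\}$, which gives the second.

For (B), take $2s/d$ cliques and split each into pairs, giving $s$ pairs in all. Assign $\gamma$ to exactly one node of each pair, and zero to all other nodes. Every node then agrees with at least half of its clique. The $s$ vectors obtained from a fixed assignment by swapping one pair have squared distances $4\gamma^2$, which gives the first bound. The set of all $2^s$ assignments gives the second. □

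*Proof of Lemma 2.* Put $h=b-\beta^0$ and $H_j^2=d^{-1}\sum_{k\in N_j}h_k^2$. By regularity, $\sum_jH_j^2=\|h\|^2$.

Let $j\notin B$, and let $k$ be a retained member of $N_j$ with $b_k\ge\beta_j^0$. More than $d/4$ members $l$ have $b_l\ge b_k$. At least $d/8$ of these have $\beta^0_l=\beta^0_j$, and hence $h_l\ge b_k-\beta_j^0$. It follows that $|b_k-\beta_j^0|\le8^{1/2}H_j$. The same holds when $b_k<\beta_j^0$, by symmetry. Thus $|\beta^0_k-\beta^0_j|\le|h_k|+8^{1/2}H_j$ for every retained $k$.

At least $d/2$ members are retained, and at most $\eta d$ of them disagree with $j$. By the Cauchy–Schwarz inequality,

$$|\beta_j^0-(W\beta^0)_j|\le2(\eta^{1/2}+8^{1/2}\eta)H_j\le4\eta^{1/2}H_j.$$

Squaring and summing completes the proof. □

*Proof of Theorem 3.* The batch sizes sum to at most $n$ for large $C$. It suffices to show that a round starting from $\|b-\beta^0\|\le R=R_t$ ends with error at most $R/2$, except with probability $(pT)^{-1}$. Condition on the earlier batches, so that $W$ is fixed. Write $\ell=\log(pT)$ and $\lambda=\lambda_t$. Below, $C$ denotes constants that depend only on $\kappa$.

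Parameterize (6) by $\theta=(d^{-1/2}u,z)$, and define linear maps by $D\theta=Wu+z$ and $M\theta=u-Wu-z$. The entries of $W$ are at most $2/d$, its rows sum to one, and each column has at most $d$ nonzero entries. Hence $W$ has operator norm at most $2^{1/2}$, and the columns of $D$ have norm at most 2.

Write $\beta^0-W\beta^0=z^0+g$, with $z^0$ supported on $B$ and $g$ on its complement. Put $\theta^0=(d^{-1/2}\beta^0,z^0)$. Then $D\theta^0=\beta^0-g$ and $M\theta^0=g$. By Lemma 2, $\|g\|^2\le16\eta R^2$.

We use Theorem 1 of Raskutti et al. (2010). If $Z$ has $n$ independent $N(0,\Lambda)$ rows in $\mathbb R^k$, then with probability at least $1-c'e^{-cn}$, for universal constants $c,c'>0$,

$$n^{-1/2}\|Z\theta\|\ge\tfrac14\|\Lambda^{1/2}\theta\|-9\max_j\Lambda_{jj}^{1/2}\{(\log k)/n\}^{1/2}\|\theta\|_1\quad\text{for all }\theta.$$

Apply this to $Z=XD$, together with chi-squared and normal tail bounds. For large $C_1\ge1$ and $C_0$, except with probability $(pT)^{-1}$,

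$$\|D\theta\|\le Cn_t^{-1/2}\|XD\theta\|+C(\ell/n_t)^{1/2}\|\theta\|_1\quad\text{for all }\theta,\tag{A2}$$

$$n_t^{-1}\|Xg\|^2\le2\kappa\|g\|^2,\qquad n_t^{-1}\|D^\top X^\top\epsilon\|_\infty\le\lambda/4.\tag{A3}$$

Let $\hat\theta=(d^{-1/2}\hat u,\hat z)$ solve (6). Put $\Delta=\hat\theta-\theta^0$ and

$$F=n_t^{-1}\|XD\Delta\|^2+\|M\Delta\|^2,\qquad Q^2=\|\hat u-\beta^0\|^2+\|\hat z-z^0\|^2.$$

Comparing the objective at $\hat\theta$ and $\theta^0$, as in the usual lasso argument (Bickel et al., 2009), gives

$$F\le2n_t^{-1}(\epsilon+Xg)^\top XD\Delta-2g^\top M\Delta+\lambda(2\|\Delta_A\|_1-\|\Delta\|_1),$$

where $A$ is the support of $\theta^0$. Moreover,

$$\|\Delta_A\|_1\le(s/d)^{1/2}\|\hat u-\beta^0\|+|B|^{1/2}\|\hat z-z^0\|\le\Phi^{1/2}Q.$$

Using (A3) and $2xy\le x^2/2+2y^2$, we obtain

$$F+\lambda\|\Delta\|_1\le C\eta R^2+4\lambda\Phi^{1/2}Q.\tag{A4}$$

Since $\hat u-\beta^0=D\Delta+M\Delta$ and $\hat z-z^0=D\Delta-W(\hat u-\beta^0)$, inequality (A2) yields

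$$Q\le CF^{1/2}+C(\ell/n_t)^{1/2}\|\Delta\|_1.$$

We have $\lambda\ge R(\ell/n_t)^{1/2}$ and $\Phi\ell/n_t\le1/C_0$. So (A4) gives $(\ell/n_t)^{1/2}\|\Delta\|_1\le C\eta R+4C_0^{-1/2}Q$. For large $C_0$, it follows that $Q\le CF^{1/2}+C\eta R$. Substituting the bound on $F$ from (A4) and solving for $Q$,

$$Q^2\le C\eta R^2+C\lambda^2\Phi\le C(\eta+C_1^2/C_0)R^2.$$

This is at most $R^2/4$ when $\eta$ is small and $C_0$ is large. □

*Proof of Theorem 4(A).* We count groupings by showing that a small sample of nodes determines all the others. Balcan et al. (2013) use the same device to count communities.

Fix $\beta$ in the class. Let $U$ contain each nonzero node independently with probability $\omega=\min\{1,C_2\log p/(\delta^2d)\}$. Let $f_j(x)$ be the fraction of $N_j$ with coefficient $x$, and put

$$\hat f_j(x)=\frac{|\{k\in U\cap N_j:\beta_k=x\}|}{\omega|N_j|}\quad(x\ne0),\qquad\hat f_j(0)=1-\frac{|U\cap N_j|}{\omega|N_j|}.$$

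These estimates are exact if $\omega=1$. Otherwise, by Bernstein's inequality, each has error at least $\delta/2$ with probability at most $2\exp(-c\delta^2\omega d)$. At most $p(p+1)$ pairs $(j,x)$ are relevant. For large $C_2$, a union bound and Markov's inequality show that some $U$ has $|U|\le2\omega s$ and all errors below $\delta/2$. For this $U$, the value $\beta_j$ is the unique maximizer of $\hat f_j$ at every node with a plurality.

The partition into level sets, with the zero set marked, is therefore determined by a list of at most $r=\lfloor2\omega s\rfloor+m$ entries. Each entry gives a node, a label in $\{0,\dots,p\}$, and whether the node is listed as a member of $U$ or as lacking a plurality. There are at most $\{1+2p(p+1)\}^r\le p^{4r}$ such lists. Every nonzero level appears in the list. Hence the class is covered by at most $p^{4r}$ subspaces, each of dimension at most $r$.

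Let $\hat\beta$ minimize the residual sum of squares over their union. Then $\hat\beta-\beta^0$ lies in one of at most $p^{4r}$ fixed subspaces $\mathcal L$ of dimension at most $r+1$. Also $\|X(\hat\beta-\beta^0)\|\le2\|P_{\mathcal L}\epsilon\|$, where $P_{\mathcal L}$ projects onto $X\mathcal L$. For each $\mathcal L$, each of the standard Gaussian bounds

$$\|P_{\mathcal L}\epsilon\|\le\sigma\{(r+1)^{1/2}+x\},\qquad\min_{u\in\mathcal L,\ \|u\|=1}\|Xu\|\ge n^{1/2}-(r+1)^{1/2}-x$$

fails with probability at most $e^{-x^2/2}$. Take $x^2=2(4r+2)\log p$ and apply a union bound. Since $r+1=O(\Psi)$, the result follows. □

*Proof of Theorem 4(B).* Suppose that such an estimator exists. Given triples and signs $y_j$, build the graph of Example 2. We convert the signs to nearly Gaussian variables, following an idea of Ma & Wu (2015).

Put $\nu=\log p$, and let $f$ be the average of the $N(1,\nu^2)$ and $N(-1,\nu^2)$ densities. These two densities equal $f(x)\{1\pm\tanh(x/\nu^2)\}$. Let $\chi(x)$ be $1.25\tanh(x/\nu^2)$ clipped to $[-1,1]$. Draw $\zeta_j$ independently with density $f(x)\{1+y_j\chi(x)\}$. Since $f$ is even and $\chi$ is odd, this amounts to drawing an absolute value under $f$ and then a biased sign.

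Next draw a $p\times p$ standard normal matrix $X$. With probability tending to one its operator norm is at most $3p^{1/2}$. On that event, put

$$Y=X\zeta+\xi,\qquad\xi\sim N(0,\sigma^2I-\nu^2XX^\top),$$

and otherwise put $Y=0$. Run the estimator, and declare that the signs are noisy parities if

$$S=p^{-1}\sum_jy_j\,{\rm sign}(\hat\beta_j)>1/4.$$

Suppose first that the signs are noisy parities. Given $z$ and the triples, the $\zeta_j$ are independent with densities $f(x)\{1+0.8\pi_j\chi(x)\}$. Because $\tanh1<0.8$, this equals the $N(\pi_j,\nu^2)$ density on $|x|\le\nu^2$. The remaining mass is $o(1/p)$. So $(X,Y)$ is within $o(1)$ in total variation of model (1) with coefficient vector $\pi$.

The same holds with $\beta^0$ from (8), because the Kullback–Leibler divergence between the two models is $n\|\beta^0-\pi\|^2/(2\sigma^2)\le49/(2\sigma^2)\to0$. By Example 2, the graph and $\beta^0$ belong to the stated class with probability tending to one. On the event $\|\hat\beta-\beta^0\|^2\le p/10$, the sign of $\hat\beta_j$ differs from $\pi_j$ for at most $\{1/10+o(1)\}p$ nodes. The same bound holds for $y_j$ with probability tending to one. Hence $S\ge3/5-o(1)$ with probability tending to one.

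Now suppose that the signs are uniform. Given the triples, $\zeta$, $X$, $\xi$ and the estimator's own randomness, the $y_j$ are independent with means $\chi(\zeta_j)$. Therefore

$$E|S|\le E|\chi(\zeta_1)|+p^{-1/2}=O(\nu^{-1}+p^{-1/2})\to0.$$

Both error probabilities tend to zero, contradicting Hypothesis 1. □

*Proof of Proposition 1.* Fix a set of $k=\lfloor p/20\rfloor$ nodes, and let $\mathcal L$ be the $(k+1)$-dimensional space of vectors that are constant outside it. At most $5(q-1)k\le pq/4$ edges meet this set, so every vector in $\mathcal L$ satisfies (7).

If $3\le n\le k$, then almost surely some vector in $\mathcal L$ has zero residual, whereas $\hat\beta^{\rm ols}$ does not.

Suppose instead that $n>k$ and $n\gamma^2\le\sigma^2/10$. Let $P$ project onto $X\mathcal L$, let $P_0$ be the rank-two oracle projection, and put $\mu=(I-P)X\beta^0$. The smallest residual sum of squares over $\mathcal L$, minus that of $\hat\beta^{\rm ols}$, is

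$$\|\mu\|^2+2\mu^\top\epsilon-\|P\epsilon\|^2+\|P_0\epsilon\|^2.$$

The constant vector with entries $3\gamma/2$ belongs to $\mathcal L$, so

$$\|\mu\|^2\le\{1+o_p(1)\}np\gamma^2/4\le\{1+o_p(1)\}\sigma^2p/40.$$

Also $\mu^\top\epsilon=O_p(\sigma^2p^{1/2})$, $\|P_0\epsilon\|^2=O_p(\sigma^2)$ and $\|P\epsilon\|^2=\{1+o_p(1)\}\sigma^2p/20$. The difference is therefore negative with probability tending to one. □
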